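# Covering Topics Beyond Greedy: A 0.82-Approximation and NP-Hardness at 0.934

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to summarize a collection of posts is to choose $k$ of them that maximize weighted probabilistic coverage. We study the version that arises from a topic model, where every post is a probability distribution over topics and the topics have arbitrary nonnegative weights. The worst-case ratio of the greedy algorithm remains $1-1/e$ here. We give a randomized polynomial-time algorithm with expected ratio $\alpha_0-\varepsilon$, where $\alpha_0\approx0.827$, and we prove that ratio $0.934$ is NP-hard. When the budget is replaced by sufficiently large per-blog quotas, the algorithm keeps its guarantee and the hardness improves to $\alpha^*+\varepsilon$, where $\alpha^*\approx0.853$. For such quotas, $\alpha^*$ is the exact threshold (assuming $\mathrm{RP}\ne\mathrm{NP}$) in the limit where each post has at most one topic of non-negligible probability.

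**Keywords:** Probabilistic coverage, Topic models, Hardness of approximation

## 1 Introduction

How much of the day's news does a greedy summary miss? El-Arini, Veda, Shahaf and Guestrin (2009) proposed scoring a set of blog posts by the expected weight of the features it covers. This score is submodular, so greedy selection achieves a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978). For unrestricted features, any better constant is NP-hard (Feige, 1998).

Their features are not unrestricted, however. To discourage "name-dropping," they limit how much one post can cover. In the more successful of their two systems, TDN+LDA, the features are topics and the coverage probabilities of each post sum to one. The usual hardness results say nothing about this case, since a post with zero-one coverage can then touch only one topic.

We show that this normalization changes the approximability of the problem, although greedy does not benefit from it. Our algorithm solves a concave relaxation and lets each post draw one topic from its own distribution. Each topic then rounds the posts that drew it. Two posts that are both mostly about one topic will often be rounded together, which makes a redundant selection less likely.

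The limit on such improvements comes from mixing two kinds of posts. Narrow posts, each about one topic, are easy to select. So are broad posts, which give every topic a tiny probability. When both are present, a good summary should steer its broad posts away from the topics that its narrow posts cover. We show that doing so is NP-hard.

The results are as follows.

- With a single budget, the optimal randomized polynomial-time ratio lies between $\alpha_0\approx0.827$ and $0.934$, unless $\mathrm{RP}=\mathrm{NP}$. The best earlier guarantee that we know of is $1-1/e\approx0.632$.
- With sufficiently large per-blog quotas, the interval narrows to $[\alpha_0-\varepsilon,\ \alpha^*]$, where $\alpha^*\approx0.853$.
- If, in addition, no post gives probability above $\delta$ to two topics, the interval is $[\sqrt{1-\delta}\,\alpha^*-\varepsilon,\ \alpha^*]$. The two ends meet as $\delta,\varepsilon\to0$.

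## 2 Coverage

### 2.1 Posts and Topics

**Definition 2.1 (Topic coverage).** An instance has a finite set of topics $i$ with weights $w_i\ge0$, and a finite set of posts $j$ with entries $p_{ji}\ge0$ satisfying $\sum_i p_{ji}=1$. The objective is
$$F(\mathcal A)=\sum_i w_i f_i(\mathcal A),\qquad f_i(\mathcal A)=1-\prod_{j\in\mathcal A}(1-p_{ji}).$$
Under a *single budget*, $\mathcal A$ is feasible if $|\mathcal A|\le k$. Under *quotas*, the posts are partitioned into classes, such as blogs, and $\mathcal A$ may contain at most $k_c$ posts of class $c$. The instance is *$\delta$-focused* if every post has at most one entry greater than $\delta$.

We do not tie the weights to corpus frequencies, so the definition includes the personalized objective of El-Arini et al. We write $\mathrm{OPT}$ for the best feasible value. Our two constants are
$$\alpha_0=\min_{0<p\le1}\frac{1-(1-p^2)e^{p^2-p}}{p},\qquad 
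\alpha^*=\inf_{0<u\le1,\ t>0}\frac{1-ue^{-ut}}{1-ue^{-t}}.$$
Numerically, $\alpha_0\approx0.827$ and $\alpha^*\approx0.853$. Appendix B proves $0.824<\alpha_0<0.8274$. Taking $(u,t)=(1/2,1)$ gives $\alpha^*<0.854$.

**Theorem 2.2.** *For every $\varepsilon>0$ there are an integer $k_0$ and a randomized polynomial-time algorithm with the following guarantee. Given a single budget of any size, or quotas that are all at least $k_0$, it returns a feasible set of expected value at least $(\alpha_0-\varepsilon)\mathrm{OPT}$. If the instance is also $\delta$-focused, the expected value is at least $(\sqrt{1-\delta}\,\alpha^*-\varepsilon)\mathrm{OPT}$.*

**Theorem 2.3.** *Fix $\delta,\varepsilon>0$ and $k_0$. On $\delta$-focused instances, it is NP-hard to approximate topic coverage*

*(a) within $0.934$ under a single budget;*

*(b) within $\alpha^*+\varepsilon$ under quotas that are all at least $k_0$.*

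### 2.2 Selecting Greedily

**Claim 2.4.** *For every $\delta>0$, the worst-case ratio of greedy on $\delta$-focused instances with a single budget is $1-1/e$.*

*Proof.* We adapt the usual tight example. Take $k\ge1/\delta$ topics of weight 1, each with one post entirely about it. Add an extra topic of weight 2. Finally, add $k$ broad posts with entry $\eta<1/(2k)$ on the extra topic and $(1-\eta)/k$ on each other topic.

After $r<k$ broad posts, a single-topic post gains $m=(1-(1-\eta)/k)^r$. A broad post gains $(1-\eta)m+2\eta(1-\eta)^r>m$. Greedy therefore selects only broad posts. As $\eta\to0$ its value tends to $k(1-(1-1/k)^k)$, while $\mathrm{OPT}\ge k$. Now let $k$ grow. ∎

## 3 Rounding

### 3.1 Rounding Topic by Topic

Let $x$ assign a *mass* $x_j\in[0,1]$ to each post. A *pipage step* takes two fractional coordinates and moves mass between them until one is integral. The direction is random, with probabilities that preserve both expectations. Our rounding has three stages.

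1. Assign each post to one topic, its *owner*.
2. Each topic $i$ sorts the posts it owns by decreasing $p_{ji}$, breaking ties by a fixed order. It repeatedly applies a pipage step to its first two fractional posts, until at most one remains.
3. Apply pipage steps to the remaining fractional posts. If one is left over, select it with probability equal to its mass.

Call the resulting set $\mathcal R$. If $\sum_jx_j\le k$, then $|\mathcal R|\le k$.

We use the following standard property of pipage steps.

**Claim 3.1.** *Let the $g_j$ be nonnegative affine functions on $[0,1]$, either all nondecreasing or all nonincreasing. Then $\prod_jg_j(x_j)$ is a supermartingale during the rounding.*

*Proof.* Along a step on coordinates $j$ and $l$, the second derivative of the product is $-2g_j'g_l'\prod_{m\ne j,l}g_m\le0$. Apply Jensen's inequality. Rounding the last coordinate preserves the expectation. ∎

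In the next two subsections we fix a topic $i$ and abbreviate $p_{ji}$ to $p_j$. The *load* of the topic is $z=\sum_jx_jp_j$. Different topics act on disjoint coordinates in Stage 2, so we may assume that $i$ acts first. By Claim 3.1, $1-\mathbb Ef_i(\mathcal R)$ is at most the expectation of $\prod_j(1-p_jx_j)$ at any stopping time.

### 3.2 Covering with Arbitrary Posts

Here each post $j$ independently chooses owner $i$ with probability $p_{ji}$. This is where the normalization is used. We measure the resulting gain by
$$Y=\max\Big\{\sum_jy_jp_j^2:\ 0\le y_j\le x_j,\ \sum_jy_j\le1\Big\}\in[0,1].$$
This is a concave function of $x$. At an integral point it equals the square of the largest selected entry.

Let $z_1=82/75$, and define
$$\Gamma(z)=\begin{cases}z-z^2/3&0\le z\le0.9,\\ 0.27+0.4z&0.9\le z\le z_1,\\ 0.434+z/4&z\ge z_1,\end{cases}
\qquad C_i(x)=\min\{1,\ z,\ \Gamma(z)+Y/3\}.$$
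The function $\Gamma$ is the minimum of the lines $\frac34s^2+(1-s)z$ for $0\le s\le0.6$ and the line $0.434+z/4$. Hence $C_i$ is concave.

**Claim 3.2.** *For every set $\mathcal A$, $f_i(\mathcal A)\le C_i(\mathbf 1_{\mathcal A})$.*

*Proof.* The bounds $1$ and $z$ are immediate. Let $p$ be the largest selected entry, and fix one of the lines defining $\Gamma$. We must show that coverage exceeds this line by at most $p^2/3$. The difference is affine in each entry, so over entries in $[0,p]$ it is maximized when every entry is $0$ or $p$. We may thus take $f_i=1-(1-p)^n$ and $z=np$ for an integer $n$. The case $n=0$ is trivial.

Each line of the first family lies above $z-z^2/3$. For $n=1,2$ we have exactly $f_i=z-z^2/3+p^2/3$. For $n\ge3$ and $z\le1$, three terms of inclusion–exclusion give
$$f_i\le z-\frac{z^2-p^2}{3}-\frac{(z-p)(z-2p)(1-z)}6\le z-\frac{z^2}3+\frac{p^2}3 .$$
For fixed $n\ge3$ and $z\ge1$, the derivative of $1-(1-z/n)^n-z^2/(3n^2)$ in $z$ is at most $(1-1/n)^{n-1}-2/(3n^2)$. This is below $0.4$, by evaluation for $n\le6$ and by $(6/7)^6<0.4$ for $n\ge7$. The lines have slope at least $0.4$, so the bound extends from $z=1$.

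Now consider the line $0.434+z/4$. If $p\ge3/4$, each post after the first gains at most $p/4$. Thus $f_i-z/4-p^2/3\le3p/4-p^2/3\le5/12$.

If $p\le3/4$, maximizing over real $n$ gives
$$f_i-z/4\le H(p):=1-y+y\ln y,\qquad y=\frac{p}{-4\ln(1-p)}=\frac14\int_0^1(1-p)^s\,ds .$$
Here $y$ is concave in $p$, and $1-y+y\ln y$ is convex and decreasing in $y$, so $H$ is convex. At $p=0,\,0.15,\,0.3,\,0.45,\,0.6,\,0.75$, the values of $H(p)-p^2/3$ are below
$$0.404,\quad0.424,\quad0.432,\quad0.431,\quad0.421,\quad0.407.$$
Between consecutive points, $H(p)-p^2/3$ exceeds its chord by at most $0.15^2/12<0.002$. It therefore stays below $0.434$. ∎

Independent rounding would leave the topic uncovered with probability at most $e^{-z}$. Our rounding improves this bound by the factor
$$\chi(Y)=e^Y\Big(1-Y+\tfrac12\big(Y-\tfrac12\big)_+^2\Big).$$

**Claim 3.3.** *With random owners, $\mathbb Ef_i(\mathcal R)\ge1-e^{-z}\chi(Y)$.*

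*Proof.* Sort all posts as in Stage 2. Let $J$ be the longest prefix of mass at most 1, and let its mass be $1-u$. Let $s$ be the next post, so $u<x_s$. Put
$$p=p_s,\quad v=px_s,\quad d=up^2,\quad \rho=\frac{x_s-u}{1-u},\quad Y_0=\sum_{j\in J}x_jp_j^2 .$$
If there is no next post, put $p=v=d=\rho=0$. In both cases $Y=Y_0+d$ and $Y_0\le1-u$.

Condition on the owners. Let $M\le1-u$ be the mass, and $Q$ the load, of the posts of $J$ owned by $i$. The first pipage steps collect all of $M$ on one post $j$, and the expected load remains $Q$.

If $i$ does not own $s$, stop here. The factors of $\prod_l(1-p_lx_l)$ belonging to these posts and to $s$ have expected product $(1-Q)(1-v)$.

If $i$ owns $s$, also perform the step on $j$ and $s$, provided both are fractional. The product of their masses is then $(M+x_s-1)_+\le\rho M$. The same factors now have expected product at most $1-Q-v+p\rho Q$.

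The second case has probability $p$, independently of $Q$. Since $x_s-\rho=u(1-\rho)$, the average of the two bounds is $(1-v)(1-Q)-d(1-\rho)Q$. All other posts contribute a factor of at most $e^{-(z-v-Q)}$.

The function $(1-Q)e^Q$ is concave, $Qe^Q$ is convex, and $\mathbb EQ=Y_0$. Jensen's inequality gives
$$1-\mathbb Ef_i(\mathcal R)\le e^{Y_0-z}\,e^v\big[(1-v)(1-Y_0)-d(1-\rho)Y_0\big].$$
It remains to apply the following inequality, which is proved in Appendix A:
$$e^v\big[(1-v)(1-Y_0)-d(1-\rho)Y_0\big]\le e^d\Big(1-Y+\tfrac12\big(Y-\tfrac12\big)_+^2\Big).\tag{1}$$
∎

The last step is a calculus inequality, proved in Appendix B.

**Claim 3.4.** *For all $z\ge0$ and $Y\in[0,1]$,*
$$1-e^{-z}\chi(Y)\ge\alpha_0\min\{1,\ z,\ \Gamma(z)+Y/3\}.$$

Together, the claims give $\mathbb Ef_i(\mathcal R)\ge\alpha_0C_i(x)$ for each topic separately. The rounding does not need to know the weights.

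### 3.3 Covering with Focused Posts

Suppose the instance is $\delta$-focused, with $\delta<1$. Let each post be owned by the topic on which it has its largest entry. For our fixed topic, put $h_j=-\ln(1-p_j)\in[0,\infty]$ and $h(T)=\sum_{j\in T}h_j$. Define
$$B_t(h)=\int_0^he^{-\max(s,t)}\,ds,\qquad D_i(x)=\inf_{t\ge0}\Big\{1-(1+t)e^{-t}+\sum_jx_jB_t(h_j)\Big\}.$$
The function $D_i$ is concave, and letting $t\to\infty$ shows $D_i\le1$.

**Claim 3.5.** *For every set $\mathcal A$, $f_i(\mathcal A)\le D_i(\mathbf 1_{\mathcal A})$. With the owners just defined, $\mathbb Ef_i(\mathcal R)\ge\sqrt{1-\delta}\,\alpha^*D_i(x)$.*

*Proof.* For all $h$,
$$1-e^{-h}-B_t(h)\le\int_0^t(e^{-s}-e^{-t})\,ds=1-(1+t)e^{-t}.$$
Also, $B_t$ is concave with $B_t(0)=0$, so it is subadditive. This proves the first assertion.

For the second, run Stage 2 for topic $i$ and round its leftover post independently. Let $T$ be the resulting subset of the posts it owns. If $z'$ is the load from all other posts, Claim 3.1 gives
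$$1-\mathbb Ef_i(\mathcal R)\le e^{-z'}\,\mathbb Ee^{-h(T)}.$$

Consider any prefix of the sorted list. Steps inside the prefix come first and leave at most one of its posts fractional. Hence the number of posts of $T$ in the prefix is the floor or the ceiling of its original mass. For any two outcomes $T$ and $T'$, deleting the first post of $T$ therefore leaves no more posts in any prefix than $T'$ has. Its remaining posts thus have total $h$-value at most $h(T')$.

Let $\ell$ be the minimum of $h(T')$ over all outcomes. If $\ell=\infty$, the topic is surely covered. Otherwise put $\sigma=h(T)-\ell$, which lies between zero and the $h$-value of the first post of $T$. (If $T$ is empty, then $\sigma=\ell=0$.) Since $B_t$ has slope at most $e^{-t}$,
$$\sum_{j\in T}B_t(h_j)\le e^{-t}\ell+B_t(\sigma)\le e^{-t}\ell+(1+t)e^{-t}(1-e^{-\sigma}).$$
The second inequality holds because $B_t(\sigma)$ is convex as a function of $1-e^{-\sigma}\in[0,1]$, with endpoint values $0$ and $(1+t)e^{-t}$.

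A post not owned by $i$ has $p_j\le\delta$. Since $p_j/h_j=\int_0^1(1-p_j)^sds\ge\sqrt{1-\delta}$, it satisfies $B_t(h_j)\le e^{-t}p_j/\sqrt{1-\delta}$.

Put $u=\mathbb Ee^{-\sigma}\in(0,1]$ and $r=\ell+z'/\sqrt{1-\delta}$. Taking expectations over $T$ gives
$$D_i(x)\le1-(1+t)e^{-t}u+e^{-t}r .$$
At $t=r/u$ the right side is $1-ue^{-t}$. For the same $t$, concavity gives
$$\mathbb Ef_i(\mathcal R)\ge1-ue^{-\ell-z'}\ge1-ue^{-\sqrt{1-\delta}\,ut}\ge\sqrt{1-\delta}\,(1-ue^{-ut}).$$
The definition of $\alpha^*$ completes the proof. ∎

### 3.4 Meeting the Quotas

*Proof of Theorem 2.2.* Maximize $\sum_iw_iC_i(x)$ over the $x\in[0,1]^{\text{posts}}$ that satisfy the budget or quotas. Separately, maximize $\sum_iw_iD_i(x)$. By Claims 3.2 and 3.5, both optima are at least $\mathrm{OPT}$.

Both objectives are concave and Lipschitz, and can be evaluated to any precision in polynomial time. For $D_i$, the derivative in $t$ of the expression being minimized has the sign of $1-\sum_jx_j\min(h_j/t,1)$, so bisection applies. Standard convex programming therefore solves both problems to within $\varepsilon\,\mathrm{OPT}/2$. Round each solution with its owner rule and keep the better set. This proves the theorem for a single budget.

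Under quotas, we first trim each rounded set. If $\mathcal R$ has $N_c>k_c$ posts in class $c$, keep a uniformly random $k_c$ of them. Fix a post $j$ in class $c$ with $x_j>0$, and let $\theta=k_c^{-1/2}$. Applying Claim 3.1 to $x_j\prod_{l\ne j}(1+(e^\theta-1)x_l)$, with $l$ ranging over the class, gives
$$\mathbb E\big[e^{\theta(N_c-k_c)}\mid j\in\mathcal R\big]\le\exp\big(\theta+(e^\theta-1-\theta)k_c\big)\le e^2 .$$
Since $y_+\le e^{\theta y}/\theta$, the probability that $j$ is dropped, given $j\in\mathcal R$, is at most $\eta=8/\sqrt{k_0}$. A topic of load $z$ thus loses at most $\eta z$ in expected coverage.

Put $\Lambda=\ln k_0$. If $z\le\Lambda$, the relative loss is at most $\eta(\Lambda+1)$, because $\mathbb Ef_i(\mathcal R)\ge1-e^{-z}\ge z/(1+z)$. If $z>\Lambda$, consider only a subcollection of posts whose load lies in $[\Lambda,\Lambda+1]$. After trimming, these alone give expected coverage at least $1-e^{-\Lambda}-\eta(\Lambda+1)$. In both cases the relative loss is $O(\log k_0/\sqrt{k_0})$, which is below $\varepsilon/2$ for large $k_0$. ∎

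## 4 Hardness

The constant $\alpha^*$ suggests a construction. Narrow posts cover a $1-u$ fraction of the topics, and broad posts supply an average load of $ut$. If this load falls exactly on the remaining topics, the coverage is $1-ue^{-t}$. If it is spread evenly, the coverage is $1-ue^{-ut}$. We make these two situations hard to distinguish.

### 4.1 Building the Corpus

A *Label Cover* instance is a biregular bipartite graph $(L,R,E)$ with a map $\pi_e:\Sigma_L\to\Sigma_R$ on each edge. A labeling satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to the label of $b$. We use the smooth version, due to Khot (2002), which builds on the PCP theorem and parallel repetition (Raz, 1998).

**Theorem 4.1 (Smooth Label Cover).** *For every $\eta>0$ there are alphabets $\Sigma_L,\Sigma_R$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some labeling satisfies every edge.*
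- *No: every labeling satisfies at most an $\eta$ fraction of the edges.*

*This holds even if, for every $a\in L$ and all distinct $\sigma,\sigma'\in\Sigma_L$, at most an $\eta$ fraction of the edges $e$ at $a$ have $\pi_e(\sigma)=\pi_e(\sigma')$.*

Fix rationals $u\in(0,1)$ and $t>0$. Constants in $O(\cdot)$ may depend on them. Take $\eta=\gamma^3$, where $1/\gamma$ is a large integer and $\gamma\le\delta$.

Let $\Xi$ be a multiset of vectors in $\{0,1\}^{\Sigma_R}$ such that a uniform element has independent coordinates of mean $u$. Put $N=|R||\Xi|$ and $n_0=utN/|L|$. By repeating $\Xi$ polynomially many times, we ensure that $n_0$ and $(1-u)N$ are integers of size at least $k_0$, and that $|\Xi|\ge3/(u\gamma)$.

**Topics.** There are $N$ *main topics* $(b,\xi)\in R\times\Xi$, each of weight $1/N$. There is also a *guard topic* for each $b\in R$, of weight $w/|R|$, where $w\in\{0,1/3\}$ is chosen later. Under a single budget, the guards penalize an uneven allocation of posts across $R$.

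**Narrow posts.** Each main topic has one post entirely about it.

**Broad posts.** Each pair $(a,\sigma)\in L\times\Sigma_L$ has $n_0$ identical posts with the following topic distribution. Choose a uniform edge $e=(a,b)$ at $a$. With probability $3/|\Xi|$, output the guard topic of $b$. Otherwise output $(b,\xi)$, with $\xi$ uniform subject to $\xi_{\pi_e(\sigma)}=1$.

All entries of broad posts are at most $\gamma$, so the instance is $\delta$-focused.

Given a selection of posts, let $m_{a\sigma}\in[0,ut]$ be $|L|/N$ times the number of selected copies of $(a,\sigma)$. Let $I_{b\xi}$ indicate whether the narrow post of $(b,\xi)$ is selected. With all averages uniform, define
$$\mu_{b\tau}=\mathop{\mathbb E}_{e=(a,b)\text{ at }b}\ \sum_{\sigma:\pi_e(\sigma)=\tau}m_{a\sigma},\qquad z_b=\sum_\tau\mu_{b\tau},\qquad z_{b\xi}=\frac1u\sum_\tau\mu_{b\tau}\xi_\tau .$$
By biregularity, the selection has $N(\mathbb EI_{b\xi}+\mathbb Ez_b)$ posts. Its broad posts put load $3z_b$ on the guard of $b$, and load $(1-3/|\Xi|)z_{b\xi}$ on $(b,\xi)$. Entries of size at most $\gamma$ with sum $z$ give coverage $1-e^{-z}+O(\gamma)$, uniformly in $z$. Hence
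$$F=\mathbb E_{b,\xi}\big[1-(1-I_{b\xi})e^{-z_{b\xi}}+w(1-e^{-3z_b})\big]\pm O(\gamma).\tag{2}$$

### 4.2 Steering the Broad Posts

**Claim 4.2.** *In the Yes case, some selection with $(1-u)N$ narrow posts and $n_0$ broad posts for each $a\in L$ has value at least $1-ue^{-t}+w(1-e^{-3ut})-O(\gamma)$.*

*Proof.* Let $\sigma(\cdot),\tau(\cdot)$ be a labeling that satisfies every edge. Select all copies of each $(a,\sigma(a))$. Then $z_b=ut$ and $z_{b\xi}=t\,\xi_{\tau(b)}$. Select the narrow posts of the topics with $\xi_{\tau(b)}=0$, and apply Eq. 2. ∎

**Claim 4.3.** *In the No case, every selection with $\mathbb Ez_b\le\max(1,ut)$ satisfies*
$$F\le\mathbb E_{b,\xi}\big[1-(1-I_{b\xi})e^{-z_b}+w(1-e^{-3z_b})\big]+O(\sqrt\gamma).$$

*Proof.* Label each $b$ with a $\tau(b)$ that maximizes $\mu_{b\tau}$. Let $s(a,\sigma)$ be the fraction of edges at $a$ that are satisfied when $a$ receives label $\sigma$. Biregularity gives
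$$\mathbb E_b\max_\tau\mu_{b\tau}=\mathbb E_a\sum_\sigma m_{a\sigma}\,s(a,\sigma).$$

Call $\sigma$ *good* for $a$ if $s(a,\sigma)>\gamma$. In the No case $\mathbb E_a\max_\sigma s(a,\sigma)\le\gamma^3$, so at most a $\gamma^2$ fraction of the vertices in $L$ have a good label.

No vertex has $2/\gamma$ good labels. Indeed, by smoothness, the edge sets satisfied by two different labels overlap in at most a $\gamma^3$ fraction of its edges. The union of $2/\gamma$ such sets would then have measure greater than $2-2\gamma\ge1$.

Separating good labels from the others,
$$\mathbb E_b\max_\tau\mu_{b\tau}\le\gamma\,\mathbb Ez_b+\gamma^2\cdot\frac2\gamma\cdot ut=O(\gamma).$$

For fixed $b$, the variable $z_{b\xi}$ has mean $z_b$ and variance at most $z_b\max_\tau\mu_{b\tau}/u$. By Cauchy–Schwarz, $\mathbb E|z_{b\xi}-z_b|=O(\sqrt\gamma)$. Since $e^{-z}$ is 1-Lipschitz for $z\ge0$, the claim follows from Eq. 2. ∎

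### 4.3 Computing the Gaps

*Proof of Theorem 2.3(b).* Take $w=0$. The broad posts of each $a\in L$ form a class with quota $n_0$. The narrow posts form a class with quota $(1-u)N$.

Every feasible selection has $z_b\le ut$ for all $b$, and $\mathbb EI_{b\xi}\le1-u$. The optimum is therefore at least $1-ue^{-t}-O(\gamma)$ in the Yes case, and at most $1-ue^{-ut}+O(\sqrt\gamma)$ in the No case. Choose $u,t$ with ratio within $\varepsilon/2$ of $\alpha^*$, and then take $\gamma$ small. ∎

*Proof of Theorem 2.3(a).* Take $u=w=1/3$, $t=1$ and $k=N$. The selection in Claim 4.2 is feasible. Up to $O(\gamma)$, its value is $\frac43-\frac2{3e}>1.088$.

In the No case, a feasible selection has $\mathbb E(I_{b\xi}+z_b)\le1$. By Claim 4.3, for any $\lambda\ge0$ its value is at most
$$\max_{I\in\{0,1\},\,z\ge0}\Big[1-(1-I)e^{-z}+\tfrac13(1-e^{-3z})+\lambda(1-I-z)\Big]+O(\sqrt\gamma).$$
Take $y=0.55$ and $\lambda=y+y^3$. The bracket is concave in $z$.

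- For $I=0$, its maximum is at $e^{-z}=y$ and equals $\frac43+\frac23y^3+\lambda\ln y<1.016$.
- For $I=1$, its maximum is at $e^{-3z}=\lambda$ and equals $1+\frac13(1-\lambda+\lambda\ln\lambda)<1.015$.

Since $1.016/1.088<0.934$, a small enough $\gamma$ completes the proof. ∎

## 5 Related Work

The objective and its normalization are due to El-Arini et al. (2009), who apply the greedy guarantee of Nemhauser et al. (1978). Their hardness remark is based on maximum coverage and concerns unrestricted features.

The closest approximation results are for *concave coverage* (Dudycz et al., 2020; Barman et al., 2021). When all nonzero entries equal a common $p$, Barman et al. obtain the tight ratio $(1-e^{-p})/p$. Fahrbach et al. (2026) give a faster implementation of that relax-and-round framework. These results do not limit the number of features per post, and the ratio falls to $1-1/e$ as $p\to1$. Bounds based on curvature (Sviridenko et al., 2017) also give only $1-1/e$ here, since two identical narrow posts already make the curvature one. Badanidiyuru et al. (2012) improve the greedy bound for deterministic sets of bounded size. Claim 2.4 shows that bounded *expected* size does not allow such an improvement.

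Our rounding is built from known parts. Pipage steps and their negative correlation come from Ageev and Sviridenko (2004), Srinivasan (2001) and Chekuri et al. (2010). Applying them in a fixed order is the pivotal method of Deville and Tillé (1998), and sorting by size follows Shmoys and Tardos (1993). Bansal et al. (2016) group variables to obtain stronger negative correlation in scheduling. The proof of Claim 3.5 splits each outcome into a common amount and part of one item. This idea is borrowed from work on Nash social welfare (Barman et al., 2018; Feng & Li, 2024).

Reductions from Label Cover to coverage go back to Lund and Yannakakis (1994) and Feige (1998). In those reductions, and in that of Barman et al. (2021), agreeing labels produce evenly spread coverage. In ours, agreeing labels concentrate the broad posts on the same topics, which leaves the other topics to the narrow posts.

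## 6 Conclusions

Requiring each post to be a distribution over topics was a modeling choice, and it turns out to have an algorithmic benefit. It raises the achievable ratio from $1-1/e$ to more than $0.82$, although reaching $0.934$ is NP-hard. Under large quotas our bounds differ by less than $0.03$, and they meet at $\alpha^*$ for $\delta$-focused instances as $\delta\to0$.

We have not determined the exact threshold under a single budget. We also do not know whether $\alpha^*$ is achievable without the focus assumption. Finally, our algorithm solves a convex program, and we make no claim that it matches the speed of lazy greedy selection.

## A Proof of Equation 1

We keep the notation of Claim 3.3. Define
$$\Delta=(1-d)e^d-(1-v)e^v,\qquad\Theta=de^d-d(1-\rho)e^v .$$
Since $d\le v$, we have $\Delta\ge0$. Also $\Theta\le de^d$. The left side of Eq. 1 equals $(1-Y)e^d+Y_0\Theta-(1-Y_0)\Delta$, so we must show
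$$Y_0\Theta-(1-Y_0)\Delta\le\tfrac12\big(Y-\tfrac12\big)_+^2\,e^d.\tag{3}$$
This is immediate if $\Theta\le0$, so assume $\Theta>0$. We use two elementary bounds: $(c-v)e^v\le e^{c-1}$ for real $c$, and $e^q\le(1+q)e^{q^2/2}$ for $q\ge0$.

**Case $u\ge1/2$.** Substituting $(1-u)(1-\rho)=1-x_s$ gives
$$(1-u)\Theta-u\Delta=u(1-p)\big[(1+p-v)e^v-(1+p)e^d\big].$$
This is nonpositive, because $(1+p-v)e^v\le e^p\le(1+p)e^{p^2/2}$ and $d\ge p^2/2$. Since $Y_0\le1-u$, the left side of Eq. 3 is also nonpositive.

**Case $u<1/2$.** We first show that $\Theta\le\Delta$, which is equivalent to
$$(1-v-d+d\rho)e^v\le(1-2d)e^d.\tag{4}$$
Put $q=2up<1$. Then $d=qp/2\in[q^2/2,\,q/2]$. From $\rho\le2(x_s-u)$ we get $d\rho\le qv-q^2/2$. The left side of Eq. 4 is therefore at most
$$\big(1-d-q^2/2-(1-q)v\big)e^v\le(1-q)\exp\Big(\frac{q-d-q^2/2}{1-q}\Big).$$

For fixed $q$, the logarithm of this bound is affine in $d$, while the logarithm of $(1-2d)e^d$ is concave. It suffices to compare them at the two ends of the interval. At $d=q/2$ they are equal. At $d=q^2/2$ the comparison reads $e^q\le(1+q)e^{q^2/2}$. This proves Eq. 4.

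The left side of Eq. 3 is now at most $(2Y_0-1)\Theta\le2(Y_0-\frac12)_+\,de^d$. Since $(Y_0-\frac12)+d=Y-\frac12$, the AM–GM inequality gives Eq. 3. ∎

## B Proof of Claim 3.4

**Bounds on $\alpha_0$.** Taking $p=0.58$ gives $\alpha_0<0.8274$. For a lower bound, apply $e^{-y}\le1-y+y^2/2$ with $y=p(1-p)$. The quotient defining $\alpha_0$ is then at least $1-P(p)/2$, where $P(p)=p-2p^3+2p^4-p^5$.

Since $P''=-4p(3-6p+5p^2)\le0$, the polynomial $P$ lies below its tangent at $4/7$. There $P<0.3506$ and $|P'|<0.0005$. Thus $P<0.351$ on $[0,1]$, and $\alpha_0>0.824$.

**Setup.** Put
$$G(z,Y)=1-e^{-z}\chi(Y)-\alpha_0\big(\Gamma(z)+Y/3\big).$$
For $Y\le1/2$ we have $-\chi'(Y)=Ye^Y$. For $Y=1/2+s$ with $0\le s\le1/2$,
$$-\chi'(Y)=\tfrac12e^{1/2+s}(1-s^2)\ge\tfrac12e^{1/2}.$$
In particular, $\chi$ is nonincreasing. Since $\frac12e^{1/2-z_1}>0.2762>\alpha_0/3$, we also have
$$\partial_YG>0\qquad\text{whenever } z\le z_1\text{ and }Y\ge1/2.\tag{5}$$

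**The line $z=z_1$.** Replacing $\alpha_0$ by $0.8274$ only decreases $G$. The resulting function is convex in $Y$ on $[0,1/2]$. At $Y=1/2$ its value exceeds $0.0006$ and its derivative lies in $(0,0.0005)$. It is therefore positive on $[0,1/2]$. By Eq. 5, $G(z_1,Y)>0$ for all $Y\in[0,1]$.

**The region $z\le z_1$.** Consider a minimizer of $G$ on the compact set
$$\{0\le z\le z_1,\ 0\le Y\le\min(z^2,1/2)\},$$
and suppose its value is negative.

It does not lie on $Y=z^2$, where $G=1-(1-z^2)e^{z^2-z}-\alpha_0z\ge0$ by the definition of $\alpha_0$. It does not lie on $z=z_1$, by the previous paragraph. It does not lie elsewhere on $Y=0$, where $\partial_YG<0$, or on $Y=1/2$, by Eq. 5. So it is an interior point. It has $z\le0.9$, because $G$ is strictly concave in $z$ on $(0.9,z_1)$.

The function $\Gamma$ is continuously differentiable on $(0,z_1)$, so both partial derivatives vanish at the minimizer:
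$$(1-Y)e^{Y-z}=\alpha_0(1-2z/3),\qquad Ye^{Y-z}=\alpha_0/3 .$$
Dividing gives $z=2-1/(2Y)$. Hence
$$\frac{\alpha_0}3=Y\exp\Big(Y+\frac1{2Y}-2\Big)\ge\frac{\sqrt3-1}2\,e^{\sqrt3-2}>0.279,$$
where the middle expression is minimized at $Y=(\sqrt3-1)/2$. This contradicts $\alpha_0<0.8274$. Thus $G\ge0$ on the compact set.

It remains to treat larger $Y$. If $z^2\ge1/2$, Eq. 5 gives $G\ge0$. If $z^2<1/2$ and $Y>z^2$, monotonicity of $\chi$ gives $1-e^{-z}\chi(Y)\ge\alpha_0z$.

**The region $z\ge z_1$.** Fix $Y$ and put $z_2=2.264-4Y/3$, so that $0.434+z_2/4+Y/3=1$. We have $\chi(Y)\le\frac12(\frac32-Y)^2e^Y$ on $[0,1]$. Therefore
$$e^{-z_2}\chi(Y)\le\tfrac12\big(\tfrac32-Y\big)^2e^{7Y/3-2.264}\le\tfrac{18}{49}e^{-0.764}<0.172,$$
where the middle expression is maximized at $Y=9/14$.

For $z\ge z_2$ it follows that $1-e^{-z}\chi(Y)>0.828>\alpha_0$. For $z_1\le z\le z_2$, the function $G$ is concave in $z$ and nonnegative at both ends of the interval, so it is nonnegative throughout. ∎
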